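# Exact Regret Exponents for Beam Selection under Correlated Blockage with a Fixed Fraction of Active Beams

Claude

*Autonomous unpublished manuscript*

## Abstract

A millimeter-wave base station activates $m$ of its $M$ beams in each of $T$ slots and observes which of them are clear. We allow stationary blockage with arbitrary dependence across beams, and let a vehicle's utility be a function $f$ of its number of clear active beams. We study the regime $m/M\to q\in(0,1)$ and $\ln T\ll M=T^{o(1)}$, with no limit on computation. The singularities of the generating function of $f$ define a critical fraction $b_f$. If $b_f>0$ and a growth condition holds, the minimax regret and the minimax QoS violation both have upper growth exponent exactly
$$\max\Big\{\frac23,\ \frac{2b_f(1-q)}{2b_f(1-q)+q(1-b_f)}\Big\}.$$
This covers outage probability, redundancy requirements and the Shannon rate, all with $b_f=1/2$. For outage, which is the Best-of-K semi-bandit with dependent arms, the minimax regret is $T^{1-q/(2-q)+o(1)}$ for every $q\le1/2$. The main step is a lower bound showing that adaptive beam selection cannot improve on the exponent of random probing.

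## 1. Introduction

Millimeter-wave (mmWave) links offer vehicles high bandwidth, but they are narrow and easily blocked. A mmWave base station (mmBS) therefore activates several beams at once and learns which combinations work. Li et al. [1] formulate this task as a contextual combinatorial bandit with a blockage-free guarantee and delayed feedback.

Their throughput and their guarantee are both sums over the selected beams, and blockage is independent across beams. Two features of a real link fall outside this model. A truck blocks many beams together. Also, link quality is not additive: a vehicle stays connected if *at least one* selected beam is clear. When both features are present, the value of a beam set depends on correlations of every order.

This leads to a basic question. *How fast can an mmBS learn the best reliable beam set when nothing is known about the dependence between beams?*

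We determine the exponent when a fixed fraction $q$ of the beams is active and $\ln T\ll M=T^{o(1)}$. In this regime there are far more beam sets than slots. The benchmark is the exact optimum, and computation is unrestricted.

First, we associate a critical fraction $b_f$ with each utility $f$ of polynomial growth. When $b_f>0$ and Assumption 1 holds, this single number determines the upper growth exponents of regret and violation for every $q$ (Theorem 1). The exponent is $2/3$ for $q\ge b_f$ and, if $b_f<1$, rises continuously to $1$ as $q$ falls to $0$. For outage or Shannon rate at $q=1/4$, the ratio simulated in [1], it equals $6/7$.

Second, we approach this exponent with an algorithm that probes random beam sets. It handles changing traffic, per-type guarantees and one-slot delay (Theorem 2). Its estimator adapts a method from population recovery [10].

Third, we prove the matching lower bound against all adaptive algorithms (Theorem 3). This is the main contribution. It needs only one vehicle type, and it holds without delay and without Assumption 1.

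Sec. 2 reviews earlier work, and Sec. 3 gives the model and the main theorem. Sec. 4 presents the algorithm, Sec. 5 proves the lower bound, and Sec. 6 concludes.

## 2. Related Work

**Beam Selection Problems.** Asadi et al. [2] learn beam choices from vehicle contexts. Li et al. [1] add constraints and delay, and state regret and violation bounds of order at most $T^{5/6}$ for additive utilities. We keep their shared beam set, per-context guarantee and delay, and change the utility and the blockage law.

**Multi-armed bandit (MAB) optimization.** Maximizing the best outcome in a selected set is the Best-of-K problem. With independent arms, regret $\tilde O(\sqrt{MT})$ is attainable; see Hu and Ghuge [3]. With dependent arms, greedy methods compete with a $1-1/e$ fraction of the optimum [4][5].

The closest work is by Simchowitz, Jamieson and Recht [6]. They prove lower bounds involving $\binom Mm$ for dependent arms, with gaps exponentially small in $m$, and ask whether moderate gaps allow one to avoid exhaustive search. Chen, Han and Wang [7] show that, for fixed $m$ and bandit feedback, a smooth non-polynomial link function has adversarial regret of order $\sqrt{M^mT}$ for large $T$. In our regime, gaps exponentially small in $m$ cause negligible regret, and $\sqrt{\binom MmT}$ exceeds $T$. These results therefore leave the exponent undetermined.

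**Population recovery.** Lossy population recovery estimates a distribution from samples with randomly erased coordinates [8][9]. Polyanskiy, Suresh and Wu [10] found its sample exponent, which changes at erasure probability $1/2$; see also [11]. We borrow their duality and three-lines argument, and their extremal function paired with a geometric count. Their lower bound concerns a known target and erasures imposed by nature. A bandit learner chooses its erasures and can observe any candidate set in full, so a different construction is needed.

## 3. Problem Model

There are $M$ beams, $K$ vehicle types and $T$ slots. The types may be the cells of a context partition, as in [1]. In slot $t$ the mmBS sees a traffic pattern $\xi^t$, a probability vector on $[K]$ with support $\chi_t$. The patterns are arbitrary but fixed in advance. The mmBS then draws a set $A_t$ of $m$ beams from a distribution $p_t$ of its choice.

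Let $Z_x^t\subseteq[M]$ be the beams that are clear for type $x$. The tuples $(Z_x^t)_{x\in[K]}$ are i.i.d. over $t$, with an unknown and arbitrary law. The sets $Z_x^t\cap A_t$, $x\in\chi_t$, are reported at the end of slot $t+1$.

A *utility* is a fixed, known function $f:\{0,1,\dots\}\to[0,\infty)$ of at most polynomial growth. Put $\mu_x(S)=\mathbb E f(|Z_x^t\cap S|)$, and let $\mu_x(p)$ be its mean over $S\sim p$. Given a known threshold $\rho\ge0$, the oracle solves
$$\mathrm{OPT}_t=\max_p\sum_x\xi_x^t\mu_x(p)\quad\text{subject to}\quad\mu_x(p)\ge\rho,\ \ \forall x\in\chi_t. \tag{1}$$
We assume that (1) is feasible. Regret and violation are
$$R(T)=\mathbb E\sum_t\Big[\mathrm{OPT}_t-\sum_x\xi_x^t\mu_x(p_t)\Big]^+,\qquad V(T)=\mathbb E\sum_t\max_{x\in\chi_t}[\rho-\mu_x(p_t)]^+ .$$
Let $R^*(T)$ and $V^*(T)$ be their minimax values over blockage laws, traffic and feasible thresholds.

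The choice $f(w)=w$ gives the constraint of [1]. The *outage utility* is $f(w)=\mathbb 1\{w\ge1\}$. It also covers best-beam throughput with gains in $[0,1]$: the learner draws a uniform level and calls a beam clear if its gain exceeds that level.

For $b>0$ put $s(b)=1/b-1$. For $0<b\le1$ let
$$\mathbb D_b=\{z\in\mathbb C:|z-1+b|\le b\}.$$
These nested discs touch at $1$, and $\mathbb D_1$ is the unit disc. The map $z\mapsto\frac{1+z}{1-z}$ sends $\mathbb D_b\setminus\{1\}$ onto the half-plane with real part at least $s(b)$. Define
$$\tilde f(\zeta)=\sum_{w\ge0}f(w)\zeta^{-w-1}\quad(|\zeta|>1),\qquad\Lambda\Big(\sum_wP_wz^w\Big)=\sum_wf(w)P_w .$$
The *critical fraction* of $f$ is
$$b_f=\inf\{b\in(0,1]:\tilde f\text{ extends analytically to }\mathbb C\setminus\mathbb D_b\}.$$
Polynomials have $b_f=0$.

**Assumption 1.** *For each $b\in(b_f,1)$ there is $C$ such that $|\tilde f(\zeta)|\le C\operatorname{dist}(\zeta,\mathbb D_b)^{-C}$ whenever this distance lies in $(0,1]$.*

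This restricts $\tilde f$ only near $\zeta=1$. The formulas in Table 1 show that it holds for each listed utility. The last formula follows from Frullani's integral, and that function jumps across $(0,1)$.

Table 1: Utilities and critical fractions

| Utility | $f(w)$ | $\tilde f(\zeta)$ | $b_f$ |
|---|---|---|---|
| At least $\ell\ge1$ clear beams | $\mathbb 1\{w\ge\ell\}$ | $\zeta^{-\ell}/(\zeta-1)$ | $1/2$ |
| Each clear beam fails independently with probability $y\in[0,1)$ | $1-y^w$ | $\frac1{\zeta-1}-\frac1{\zeta-y}$ | $(1-y)/2$ |
| Shannon rate with SNR $c>0$ per beam | $\ln(1+cw)$ | $\frac1{\zeta-1}\int_0^1\frac{(1-y)y^{1/c-1}}{(\zeta-y)\ln(1/y)}dy$ | $1/2$ |

We let $M,m,K$ depend on $T$ so that
$$m/M\to q\in(0,1),\qquad M/\ln T\to\infty,\qquad KM=T^{o(1)}. \tag{2}$$

**Theorem 1.** *Let $f$ be a utility with $b_f>0$ that satisfies Assumption 1. Under (2),*
$$\limsup_{T\to\infty}\frac{\ln R^*(T)}{\ln T}=\limsup_{T\to\infty}\frac{\ln V^*(T)}{\ln T}=\beta_f(q):=\max\Big\{\frac23,\frac{2s(q)}{2s(q)+s(b_f)}\Big\}.$$
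*For each $\eta>0$, a single algorithm keeps both regret and violation below $T^{\beta_f(q)+\eta}$ for large $T$. For $f(w)=1-y^w$ with $0\le y<1$, which includes outage, both upper limits are limits.*

## 4. An Online Learning Algorithm

### 4.1. Algorithm Design Challenges

There are too many beam sets to test separately, so each probe must serve all of them. Suppose a probe includes each beam independently with probability $\alpha$. If a set $S$ has $w$ clear beams, the probe reveals $\mathrm{Bin}(w,\alpha)$ of them. The unbiased estimator of $f(w)$ from this count can be exponentially large, so we accept a small bias.

The tradeoff is governed by numbers $b<1$ and $\Gamma$ such that
$$|\Lambda(P)|\le\Gamma\max_{\mathbb D_b}|P|\quad\text{for all polynomials }P\text{ of degree at most }m. \tag{3}$$
Taking $P=z^w$ shows that $f\le\Gamma$ on $\{0,\dots,m\}$. For outage, $\Lambda(P)=P(1)-P(0)$, so (3) holds with $b=1/2$ and $\Gamma=2$.

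Under Assumption 1, (3) holds for each $b\in(b_f,1)$ with $\Gamma=m^{O(1)}$. Indeed, $\Lambda(P)=\frac1{2\pi i}\oint\tilde fP$ on the circle with center $1-b$ and radius $b(1+1/m)$. On that circle $|\tilde f|=m^{O(1)}$ and $|P|\le(1+1/m)^m\max_{\mathbb D_b}|P|$.

### 4.2. Algorithm Design

Choose $0<\alpha\le b$ and set
$$\kappa=\frac{s(\alpha)}{s(b)},\qquad\epsilon=\Big(\frac{KM}T\Big)^{1/(2\kappa+1)},\qquad n_0=\lceil10M\epsilon^{-2\kappa}\rceil .$$
Let $\varphi$ be the function in Lemma 1 below, which can be found by linear programming.

**Algorithm 1** Beam Selection by Random Probing

In each slot $t$:

1. If some $x\in\chi_t$ was present in fewer than $n_0$ probing slots up to slot $t-2$, *probe*. Draw $B_t$ by including each beam independently with probability $\alpha$. Activate any $m$-set containing $B_t$. If $|B_t|>m$, activate any set and record an empty observation.
2. Otherwise, for each $x\in\chi_t$ and each $m$-set $S$, let $\hat\mu_x(S)$ be the average of $\varphi(|Z_x^{t'}\cap B_{t'}\cap S|)$ over the first $n_0$ probing slots $t'$ containing $x$. Solve (1) with $\hat\mu$ and threshold $\rho-2\Gamma\epsilon$, and draw $A_t$ from the solution. If the program is infeasible, activate any set.

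### 4.3. Regret Analysis

**Theorem 2.** *Suppose that (3) holds, $KM\le T$, and $0<\alpha\le\min\{b,\ m/M-\sqrt{\ln T/M}\}$. Then Algorithm 1 satisfies*
$$\max\{R(T),V(T)\}\le18\,\Gamma\,T\,(KM/T)^{1/(2\kappa+1)}.$$

*Proof.* We first construct the estimator.

**Lemma 1.** *There is $\varphi:\{0,\dots,m\}\to\mathbb R$ with $|\varphi|\le\Gamma\epsilon^{1-\kappa}$ and $|\mathbb E\varphi(\mathrm{Bin}(w,\alpha))-f(w)|\le\Gamma\epsilon$ for all $w\le m$.*

*Proof.* Let $P$ range over real polynomials of degree at most $m$ whose coefficients have $\ell_1$ norm at most $1$. Let $d_P\le1$ be the $\ell_1$ norm of the coefficients of $P(1-\alpha+\alpha z)$. By the minimax theorem, the least worst-case bias subject to the bound on $|\varphi|$ equals
$$\max_P\{\Lambda(P)-\Gamma\epsilon^{1-\kappa}d_P\}.$$
We have $|P|\le1$ on $\mathbb D_1$ and $|P|\le d_P$ on $\mathbb D_\alpha$. Hadamard's three-lines theorem, in the variable $(1+z)/(1-z)$, gives $|P|\le d_P^{1/\kappa}$ on $\mathbb D_b$. By (3), the bias is at most $\Gamma\max_{d\ge0}(d^{1/\kappa}-\epsilon^{1-\kappa}d)$. The bracket is at most $\epsilon$ for $d\le\epsilon^\kappa$, and nonpositive otherwise. □

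The probing schedule depends only on the traffic. Each type triggers at most $n_0+1$ probes, so there are at most $12KM\epsilon^{-2\kappa}=12\epsilon T$ probes.

By Hoeffding's inequality, the probability that some $|B_t|$ exceeds $m$ is at most $1/T$. Consider the estimates that would be obtained if every $B_t$ were observed in full. Each differs from its mean by more than $\Gamma\epsilon$ with probability at most $2\exp(-n_0\epsilon^{2\kappa}/2)\le2e^{-5M}$. The hypotheses give $K\le T\le e^M$, so a union bound over at most $K2^M$ estimates costs at most $1/T$.

Thus, with probability at least $1-2/T$, all estimates used are within $2\Gamma\epsilon$ of the truth. The oracle solution is then feasible in step 2, and each such slot adds at most $4\Gamma\epsilon$ to regret and to violation. Every slot adds at most $\Gamma$. Each total is therefore at most $12\Gamma\epsilon T+4\Gamma\epsilon T+2\Gamma\le18\Gamma\epsilon T$. □

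The upper bounds in Theorem 1 follow. If $q>b_f$, take $\alpha=b\in(b_f,q)$, so that $\kappa=1$. If $q\le b_f<1$, take $\alpha$ just below $q$ and $b$ just above $b_f$. If $b_f=1$, use the trivial bound $T\max_{w\le m}f(w)$.

## 5. Performance Limits

The following theorem completes the proof of Theorem 1.

**Theorem 3.** *Let $f$ be a utility with $b_f>0$, assume (2), and let $\beta<\beta_f(q)$. For infinitely many $T$, every algorithm has $R(T)\ge T^\beta$ on some instance with $\rho=0$, and $V(T)\ge T^\beta$ on some feasible instance. One vehicle type suffices, even with immediate feedback. For $f(w)=1-y^w$ with $0\le y<1$, this holds for all large $T$.*

### 5.1. Construction Challenges

We hide a small gain in the distribution of the number of clear beams in an unknown set. There are four obstacles.

- Beams outside the set can reveal its count. We make the counts of many overlapping sets independent, using *open cells*.
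- The learner can concentrate on uncertain beams. We tie the gain to *anchor cells*, which belong to every good set and must also be observed.
- Exploration must be costly. We penalize all sets outside a candidate family, and use *key beams* to make almost all candidates uninformative. The key is a parity device like that in [6].
- The gain must register under $f$. We obtain this from the singularities of $\tilde f$.

### 5.2. Building Blocks

Fix $0<\eta\le1/4$, $L>0$, and an integer $\lambda$ with $\nu:=1/(\lambda+1)\le\eta/2$. Write
$$F(z)=\exp\Big(-L\frac{1+z}{1-z}\Big)=\sum_wc_wz^w .$$
Since $|F|\le1$ in the open unit disc, $|c_w|\le1$.

For an integer $n$, put $k=\lambda n$. An *urn column* consists of $k$ conditionally independent draws from a uniformly random probability vector on $[n]$.

A *cell* is a set of beams $[k]\times[u]\times[n]^D$. Draw independent urn columns $X^1,\dots,X^D$ and an independent uniform $X^0\in[u]^k$. Row $r\in[k]$ names the beam $i_r=(r,X_r^0,\dots,X_r^D)$. Each cell has a random clear set $Z$ and a list of subsets called *options*.

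- In an **open cell**, $Z=\{i_1,\dots,i_k\}$. There are $D$ options. Option $S_d$ consists of the beams whose $d$-th coordinate in $[n]^D$ equals $1$.
- In an **anchor cell**, draw another independent urn column $X^*$ and put $Z=\{i_r:X_r^*=1\}$. The only option is the whole cell.

For every option $S$, the count $|Z\cap S|$ is the number of ones in an urn column. Put $h_S=c_{|Z\cap S|}$. The polynomial $U(z)=\mathbb E[h_Sz^{|Z\cap S|}]$ is thus the same for all options and does not depend on $D$ or $u$.

**Lemma 2.** *As $n\to\infty$, $U(z)\to\nu F((1-\nu)z)$ uniformly on $\mathbb D_1$. For each large $n$ there is $D$ such that, for every $u$, either kind of cell, and every subset $A$ containing a fraction $a$ of its beams,*
$$\operatorname*{avg}_{\text{options }S}\ \mathbb E\big(\mathbb E[h_S\mid Z\cap A]\big)^2\le\Phi(a):=e^{-2Ls(a+\eta)} . \tag{4}$$

*Proof. Step 1: a geometric count.* Let $\Pr(w=j)=\nu(1-\nu)^j$, and let $H\sim\mathrm{Bin}(w,a)$ given $w$. We claim that
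$$\psi(a):=\mathbb E(\mathbb E[c_w\mid H])^2\le\nu e^{-2Ls(a+\nu)}. \tag{5}$$
Put $a_1=(1-\nu)a$ and $a_2=\nu+a_1$. Then $\Pr(H=j)=(\nu/a_2)(a_1/a_2)^j$ and
$$\sum_j\mathbb E[c_w\mathbb 1\{H=j\}]z^j=\nu F(1-a_2+a_1z).$$
For $a>0$, Parseval's identity on $|z|=\sqrt{a_2/a_1}$ gives
$$\psi(a)=\frac{a_2\nu}{2\pi}\int_0^{2\pi}\big|F(1-a_2+\sqrt{a_1a_2}\,e^{i\phi})\big|^2d\phi .$$
The argument of $F$ lies in the interior of $\mathbb D_{a_2}$, where $|F|\le e^{-Ls(a_2)}$. Since $a_2\le\min\{1,a+\nu\}$, (5) follows. For $a=0$, the same formula holds directly.

*Step 2: an urn count.* Let $w$ count the ones in an urn column, and let $H$ count those in $j$ specified entries. Given these entries, the probability of color $1$ has law $\mathrm{Beta}(1+H,n-1+j-H)$. So the conditional mean of $c_w$ depends only on $H$. Call its second moment $\psi_n(j)$.

As $n\to\infty$, $n$ times the probability of color $1$ converges in law to a unit exponential $Y$. If $j/k\to a$, then $(H,w-H)$ converges to conditionally independent Poisson variables with means $a\lambda Y$ and $(1-a)\lambda Y$. This is the law in Step 1. The space is countable, so convergence holds in total variation. This proves the claim about $U$.

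It also gives $\psi_n(j)\to\psi(a)$, because the second moment equals $\sup_{|\phi|\le1}\mathbb E[2c_w\phi(H)-\phi(H)^2]$. The right side of (5) is positive and continuous on $[0,1]$. By compactness, for large $n$,
$$\psi_n(j)\le2\nu e^{-2Ls(j/k+\nu)}\qquad(0\le j\le k). \tag{6}$$

*Step 3: the observed rows.* Let $O=\{r:i_r\in A\}$, so that $\mathbb E|O|=ak$. Given one entry of an urn column, another entry is a copy of it with probability $1/(n+1)$, and is otherwise a fresh uniform color. The conditional expectation operator between two rows is the tensor product of these operators and the averaging operator for $X^0$. Its norm on mean-zero functions is $1/(n+1)$. Hence
$$\operatorname{Var}(|O|/k)\le\frac1{4k}+\frac1{4(n+1)}\le\frac1{2n}.$$
Chebyshev's inequality at deviation $\eta/2$, together with (6) and $\nu\le\eta/2\le1/8$, gives
$$\mathbb E\psi_n(|O|)\le\Phi(a)/4+2/(n\eta^2). \tag{7}$$

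*Step 4: conditioning.* Revealing more information can only increase the left side of (4). In an anchor cell, reveal $X^0,\dots,X^D$ and the entries of $X^*$ in $O$. Since $X^*$ is independent of the other columns, the second moment becomes $\mathbb E\psi_n(|O|)$.

In an open cell, reveal $O$ and its rows. For a fixed $o\subseteq[k]$, let $\mathcal G_o$ be the $\sigma$-field generated by the rows in $o$. Define
$$e_{d,o}=\mathbb E[h_{S_d}\mid\mathcal G_o],\quad\pi_o=\Pr(O=o\mid\mathcal G_o),\quad C_{d,o}=\mathbb E[(h_{S_d}-e_{d,o})\mathbb 1\{O=o\}\mid\mathcal G_o].$$
On $\{O=o\}$, the conditional mean of $h_{S_d}$ is $e_{d,o}+C_{d,o}/\pi_o$.

The variables $e_{d,o}^2$, $d\in[D]$, are i.i.d. in $[0,1]$ with mean $\psi_n(|o|)$. Therefore
$$\mathbb E\Big[\mathbb 1\{O=o\}\frac1D\sum_de_{d,o}^2\Big]\le\Pr(O=o)\psi_n(|o|)+D^{-1/2}.$$
Given $\mathcal G_o$, the variables $h_{S_d}-e_{d,o}$ are independent and centered, with variance at most $1$. Bessel's inequality gives $\sum_dC_{d,o}^2\le\pi_o$, and so
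$$\mathbb E\Big[\mathbb 1\{O=o\}\frac1D\sum_d(C_{d,o}/\pi_o)^2\Big]\le\frac1D.$$
Summing over $o$ bounds the left side of (4) by $2\mathbb E\psi_n(|O|)+2^{k+2}D^{-1/2}$.

Choose $n$ so that $4/(n\eta^2)\le\Phi(0)/4$, and then $D$ so that $2^{k+2}D^{-1/2}\le\Phi(0)/4$. Since $\Phi$ is increasing, (7) gives (4) for both kinds of cell. □

The next lemma uses the classical Jacobi expansion in powers of a polynomial [12].

**Lemma 3.** *Let $0<b<b_f$. There is $\delta\in(0,1-b)$ such that the set*
$$E=\{z\in\mathbb D_1:|z-1+b|>b+\delta\}$$
*has the following property. Let $G$ be a polynomial with $G(1)=0$ whose maximum modulus on $\mathbb D_1$ is attained in $E$, and let $0<v<\inf_E|G|$. Then, for some $j\ge0$,*
$$|\Lambda(z^jG^N)|\ge v^N\quad\text{for infinitely many }N. \tag{8}$$
*For $f(w)=1-y^w$, the inequality holds with $j=0$ for every $N\ge1$.*

*Proof.* The open set $\Omega_\delta=E\cup\{|\zeta|>1\}$ is connected, and it increases to $\mathbb C\setminus\mathbb D_b$ as $\delta\downarrow0$. Since $b<b_f$, we can fix $\delta$ such that $\tilde f$ has no analytic extension to $\Omega_\delta$.

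Suppose that (8) fails for all $j<\deg G$. Then
$$\Sigma(\zeta)=\sum_{N\ge0}G(\zeta)^{-N-1}\,\Lambda\Big(\frac{G(\zeta)-G(z)}{\zeta-z}\,G(z)^N\Big)$$
is analytic on $\{|G|>v\}$. Here $\Lambda$ acts on the variable $z$.

If $|G(\zeta)|>\max_{\mathbb D_1}|G|$, the same series without $\Lambda$ converges to $1/(\zeta-z)$, uniformly for $z$ in a disc of radius greater than $1$. Because $f$ has polynomial growth, we may apply $\Lambda$ term by term. So $\Sigma(\zeta)=\tilde f(\zeta)$ at all such points.

The set $E$ meets the unit circle in an open arc. The set $\{|G|>v\}$ contains $E$ and a thin annular sector just outside this arc. The maximum of $|G|$ on $\mathbb D_1$ is attained on the arc. By the open mapping theorem, $|G|$ exceeds that maximum on a nonempty open part of the sector. Hence $\Sigma=\tilde f$ on the whole sector, and $\Sigma$ extends $\tilde f$ to $\Omega_\delta$. This is a contradiction.

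If $f(w)=1-y^w$, the choice of $\delta$ forces $y\in E$, and $\Lambda(G^N)=-G(y)^N$. □

**Lemma 4.** *Assume (2), and suppose that $f$ is not a polynomial. Let $Q(A)$ be a polynomial of bounded degree in the indicators $\mathbb 1\{i\in A\}$, with coefficients of size $M^{O(1)}$. For large $T$ there are a law for $Z$ and numbers $C_0$ and $C_1\ge M^{-O(1)}$ such that*
$$\mathbb Ef(|Z\cap A|)=C_0-C_1Q(A)\quad\text{for all }m\text{-sets }A.$$

*Proof.* Let $\Delta$ be the forward difference operator. For $d\ge1$, let $\ell$ be the least nonnegative integer with $\Delta^df(\ell)\ne0$. Fix a $d$-set $Y$, and let $X$ be a uniform $\ell$-subset of its complement. Then
$$\mathbb E\sum_{Y'\subseteq Y}(-1)^{d-|Y'|}f(|A\cap(X\cup Y')|)=\mathbb 1\{Y\subseteq A\}\,\Delta^df(\ell)\binom{m-d}\ell\Big/\binom{M-d}\ell .$$
The last ratio tends to $q^\ell>0$. Applying this to each monomial gives
$$-Q(A)=\text{const}+\sum_{|Z|\le k_0}\omega_Zf(|Z\cap A|),$$
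with $k_0$ bounded and $|\omega_Z|\le M^{O(1)}$. By symmetry, $\sum_{|Z|\le k_0}f(|Z\cap A|)$ is the same for all $m$-sets $A$. Add $1+\max_Z|\omega_Z|$ to every weight and normalize. □

### 5.3. Proof of Theorem 3

*Parameters.* Fix $0<b<b_f$, and take $\delta$ and $E$ from Lemma 3. On $E$ we have $|1-z|>\delta$ and $\operatorname{Re}\frac{1+z}{1-z}\le s(b)$. We use two parameter choices, one for each term in $\beta_f(q)$. Each specifies an integer $J$, numbers $\tau,v,I\in(0,1]$, and the polynomial
$$G(z)=\tau\,\frac{1-z}2\,U(z)^J .$$

**Choice 1.** Let $\eta<\min\{q/2,1/4\}$ be small enough that
$$\sigma:=\frac{2\eta}{1-q}<1\qquad\text{and}\qquad q':=\frac q{1-\sigma}+2\eta<1.$$
Set $\tau=1$ and $J=\lceil1/\eta\rceil$. Choose $\lambda$ so that $\nu\le\eta/2$ and
$$\operatorname{Re}\frac{1+(1-\nu)z}{1-(1-\nu)z}\le s(b)+\eta\quad\text{on }E.$$
Then choose $L$ with $e^{\eta L}>4/(\delta\nu)$.

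The modulus of $(1-z)F((1-\nu)z)^J$ has its unique maximum on $\mathbb D_1$ at $-1$, and $E$ is a neighborhood of $-1$ in $\mathbb D_1$. By Lemma 2, we can fix $n\ge1/\eta$ and $D$ so that three conditions hold: (4) is valid, the maximum of $|G|$ is attained in $E$, and $|U|\ge(\nu/2)e^{-L(s(b)+\eta)}$ on $E$. Put
$$v=e^{-LJ(s(b)+2\eta)},\qquad I=e^{-2LJs(q')}.$$

**Choice 2.** Set $J=0$, take $\tau$ small, and put $v=\tau\delta/4$ and $I=\tau^2$.

In both choices $v<\inf_E|G|$, so Lemma 3 applies and provides $j$. All these parameters are independent of $T$. Set
$$N=\Big\lfloor\frac{\ln T}{\ln(1/(Iv))}\Big\rfloor,\qquad g=\lceil(Iv)^{-2}\rceil .$$
Consider large $T$ for which $N$ satisfies the inequality in (8). There are infinitely many, and all large $T$ qualify if $f(w)=1-y^w$. We have $N=o(M)$ and $(Iv)^{-N}\le T\le g^N$.

*Layout.* Form $N$ modules, each with $J$ cells and a group of $g$ key beams. In Choice 1, $\lfloor(q-\eta)J\rfloor$ cells of each module are anchors and the others are open. All cells have size $W=kun^D$, where $u$ is the largest integer with $NJW\le(1-\sigma)M$. Thus $NJW=(1-\sigma-o(1))M$.

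An index $\theta$ chooses one option in each cell and one beam in each key group. The *candidate* $S_\theta$ consists of these choices and a common set of filler beams that brings its size to $m$.

We check that this layout fits. In Choice 1 the chosen options occupy a fraction $\phi\in[q-2\eta,q]$ of the cell beams. The filler therefore has at least $(q\sigma-o(1))M\ge j$ beams. Since $1-\phi\le(1-q)(1+\sigma)$, the number of beams used is
$$m+(1-\phi)NJW+(g-1)N\le\big(q+(1-q)(1-\sigma^2)+o(1)\big)M\le M .$$
In Choice 2 the filler has $m-N\ge j$ beams, and $m+(g-1)N\le M$ beams are used.

*The hidden law.* Under the reference law, the cells are independent and each key beam is independently clear with probability $1/2$. A fixed set of $j$ filler beams is always clear. All remaining beams are blocked.

Give a key beam the sign $+1$ if it is blocked and $-1$ if it is clear. Let $H_\theta$ be $\tau^N$ times the product of the chosen key signs and the variables $h_S$ of the chosen options. Then $|H_\theta|\le1$ and $\mathbb EH_\theta=0$. By independence,
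$$\mathbb E\big[H_\theta z^{|Z\cap S_\theta|}\big]=z^jG(z)^N.$$

The hidden law for $\theta$ has density $1\pm H_\theta/2$, with the sign of $\Lambda(z^jG^N)$. By (8), it raises the mean utility of $S_\theta$ by at least $v^N/2$. If $A$ omits a key beam of $\theta$, the law of $Z\cap A$ is unchanged. Under the reference law, all candidates have equal mean utility.

*The penalty.* Define
$$Q(A)=\sum_{i\text{ anchor or filler}}\mathbb 1\{i\notin A\}+\sum_{\text{key groups }Y}(|A\cap Y|-1)^2+\sum_{\text{open cells}}\ \prod_{d=1}^D|S_d\setminus A| .$$
Among $m$-sets, $Q$ is $0$ on candidates and at least $1$ elsewhere. Since $b_f>0$, $f$ is not a polynomial, so Lemma 4 provides a penalty law for $Q$. Put
$$\bar f=\max\{1,f(0),\dots,f(m)\},\qquad\gamma=\frac{\min\{C_1,1\}}{6\bar f}\ge M^{-O(1)}.$$

Instance $\theta$ draws $Z$ from its hidden law with probability $\gamma$, and from the penalty law otherwise. Instance $0$ uses the reference law in place of the hidden law. In instance $\theta$, relative to $S_\theta$:

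- a non-candidate loses at least $(1-\gamma)C_1-\gamma\bar f\ge\gamma$;
- a candidate whose key beams differ from those of $\theta$ loses at least $\gamma v^N/2$.

*Information in one slot.* Fix an $m$-set $A$. Let $\mathrm{KL}_\theta(A)$ be the divergence from the law of $Z\cap A$ in instance $0$ to its law in instance $\theta$. By convexity of divergence, and since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$\mathrm{KL}_\theta(A)\le\tfrac14\,\mathbb E\big(\mathbb E[H_\theta\mid Z\cap A]\big)^2,$$
where the expectations use the reference law.

The right side factors over cells and key groups. Let $a_c$ be the fraction of cell $c$ contained in $A$. For uniform $\theta$, Lemma 2 gives
$$\operatorname*{avg}_\theta\mathrm{KL}_\theta(A)\le\tfrac14\Pr_\theta(\text{all keys of }\theta\text{ lie in }A)\ \tau^{2N}\prod_c\Phi(a_c).$$
In Choice 1 the mean of the $a_c$ is at most $m/(NJW)\le q'-\eta$. Since $s$ is convex and decreasing, $\prod_c\Phi(a_c)\le I^N$. In Choice 2 the product is empty and $\tau^{2N}=I^N$. In both cases,
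$$\operatorname*{avg}_\theta\mathrm{KL}_\theta(A)\le\begin{cases}I^N/4&\text{for every }A,\\ I^Ng^{-N}/4&\text{for every candidate }A.\end{cases} \tag{9}$$

*Regret.* Fix an algorithm. Modify it so that, just before its number of non-candidate plays would exceed $I^{-N}/4$, it switches permanently to a fixed candidate. Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the modified run. The chain rule and (9) give, for large $T$,
$$\operatorname*{avg}_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac{I^N}4\Big(\frac{I^{-N}}4+Tg^{-N}\Big)\le\frac18 .$$
By Pinsker's inequality, the average total variation distance is at most $1/4$.

Let $Y_\theta$ count the plays of candidates having the key beams of $\theta$. Markov's inequality gives $\operatorname{avg}_\theta\mathbb P_0(Y_\theta\ge T/2)\le2g^{-N}\le1/4$. Hence $\operatorname{avg}_\theta\mathbb P_\theta(Y_\theta\ge T/2)\le1/2$.

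The original and modified runs agree unless the switch occurs. So, with average probability at least $1/2$, the original algorithm either plays more than $I^{-N}/4$ non-candidates or has $Y_\theta<T/2$. For some $\theta$, therefore,
$$R(T)\ge\frac\gamma8\min\{I^{-N},v^NT\}=\frac\gamma8I^{-N}\ge T^{\frac{\ln I}{\ln(Iv)}-o(1)}.$$

In Choice 1 the exponent is $2s(q')/(2s(q')+s(b)+2\eta)$. It tends to $2s(q)/(2s(q)+s(b_f))$ as $\eta\downarrow0$ and $b\uparrow b_f$. In Choice 2 it tends to $2/3$ as $\tau\downarrow0$. This proves the regret claim with $\rho=0$.

*Violation.* Permuting coordinates within open cells, and beams within key groups, preserves $Q$ and the reference law. These permutations act transitively on the indices $\theta$. So $\max_S\mu(S)$ has the same value in every instance $\theta$. Take this value as $\rho$. Then (1) is feasible, $\rho$ reveals nothing about $\theta$, and $V(T)=R(T)$. The same lower bound applies. □

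## 6. Concluding Remarks

Under the conditions of Theorem 1, the learning exponent depends on just two numbers: the fraction of beams that can be active and the critical fraction of the utility. Additional RF chains improve the exponent until the first number reaches the second. Adaptive probing does not improve it.

The result is statistical and asymptotic. Algorithm 1 optimizes over all beam sets, and for outage the offline problem already contains maximum coverage. The constants in the lower bound are very large, so it makes no claim about small codebooks. The exact dependence on $M$, the regime $m/M\to0$, and non-polynomial utilities with $b_f=0$ are not settled here.
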